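# How Far Can an LSSVM Ensemble Be Split? A Sharp Frontier for Moment-Based Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix theory describes an ensemble of Least Squares Support Vector Machines (LSSVMs) through the class means and covariances, provided that the data are concentrated and the number of members is bounded. We determine how far these two hypotheses can be relaxed. With $n$ samples in dimension $d$, split into $m$ subsets, regularization $\lambda$ and observable diameter $\sigma$, the frontier is $n\sigma^2\asymp(d+\lambda n/m)^2$. Below it, the two-moment description holds for every $m$, and for opposite means and a common covariance splitting cannot beat one tuned LSSVM. Above it, we construct concentrated classes with identical means and covariances that the ensemble separates almost perfectly, while every ridge-penalized convex loss fitted to the pooled sample stays near chance. No fixed number of moments restores the theory: for subsets of size proportional to $d$, the first $2r$ moments suffice exactly when $m=o(d^r)$.

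## 1 INTRODUCTION

A simple way to build an ensemble is to cut the training set into $m$ parts, fit a classifier to each, and average the scores. Tiomoko et al. (2025) analyze this procedure for LSSVMs. They assume concentrated data, $n\asymp d$ and $m=O(1)$. Their formulas involve only the class means and covariances, and they use them to select $m$ and $\lambda$.

The selection step treats $m$ as a free parameter, although the theory keeps it bounded. This leaves two questions. *How many members can a moment-based theory accommodate? What does the ensemble do once that number is exceeded?*

**Contributions.**

1. **A lower bound for all moment-based theories.** For every $r$, we construct two problems whose classes all share their first $2r$ moments. Beyond an explicit frontier, the ensemble's error is close to $0$ on one problem and close to $1$ on the other.
2. **Separation from convex learning.** On these problems, every ridge-penalized convex loss fitted to the pooled sample has error close to $1/2$ or worse. This holds even if an oracle chooses the loss, class weights, penalty and threshold.
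3. **A matching upper bound.** Below the same frontier, the training distribution matters only through its first $2r$ moments. For $r=1$ we obtain closed forms, uniformly in the number and size of the subsets.
4. **The limit of implicit ridge regularization.** For opposite means and a common covariance, the ensemble behaves below the frontier like one LSSVM with added noise. The example shows that this fails above it.

**Takeaway.** In the proportional regime, the hypothesis $m=O(1)$ can be dropped entirely. For subsets of size proportional to $d$, it can be weakened to $m=o(d)$ and no further.

Section 2 covers earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 interprets them. All proofs are in the supplementary material.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The variable $g$ is standard Gaussian and independent of everything else, and $\Phi$ is its distribution function. The symbols $\lesssim$ and $\asymp$ hide factors depending only on parameters declared fixed.

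## 2 RELATED WORK

**Ensembles as ridge regularization.** LeJeune et al. (2020), Du et al. (2023) and Patil and Du (2023) identify subsample ensembles with a more strongly regularized ridge estimator. Dobriban and Sheng (2020) analyze disjoint subsets. These results take $n$, $d$ and the subset size proportional.

**Bias of averaging.** Averaging reduces variance but leaves bias unchanged. In fixed dimension this gives the rule $m\ll\sqrt n$ (Zhang et al., 2013; Rosenblatt and Nadler, 2016). For sketched least squares with sketch size $k$ above $d$, Dereziński et al. (2021) and Garg et al. (2024) bound the bias by about $\sqrt d/k$. This is the closest antecedent of our upper bound for $r=1$, and we use the same leave-one-out principle.

**Universality.** Deterministic equivalents for concentrated vectors come from Louart and Couillet (2018). Gaussian universality holds when the relevant projections are Gaussian (Montanari and Saeed, 2022), and can fail otherwise (Mai and Liao, 2025). For a single learner, Yaakoubi et al. (2026) describe the score, under additional assumptions, as a fixed projection of the test point plus Gaussian noise. Our approximation has that form.

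**Limits of convex losses.** Convex surrogates can perform badly even when a good halfspace exists (Long and Servedio, 2010; Ben-David et al., 2012). Hiding a direction behind matched moments is a standard lower-bound device (Diakonikolas et al., 2017).

**Contrast with our work.** To our knowledge, the following are new: the sharp frontier on both sides of $k=d$, its dependence on the number of moments, and the separation between averaged least squares and pooled convex learning on concentrated data. The proofs use Lindeberg replacement (Chatterjee, 2006), Stein's method and majorization.

## 3 PRELIMINARIES

### 3.1 LSSVM Ensembles

Classes $\mathcal C_1$ and $\mathcal C_2$ have labels $-1$ and $+1$. We work with the signed vector $z=yx$. In class $\ell$ it has law $P_\ell$, mean $\nu_\ell$ and second moment $C_\ell=\mathbb E[zz^\top]$.

The $n=mk$ independent samples form $m$ disjoint subsets. Each subset has $k_\ell$ samples of class $\ell$, with $k=k_1+k_2$. Put $\Lambda=k\lambda$. The member trained on $z_1,\dots,z_k$ is

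$$
w=G\sum_{j=1}^k z_j,\qquad G=\Big(\Lambda I+\sum_{j=1}^k z_jz_j^\top\Big)^{-1}.
$$

The ensemble $\hat w$ is the average of the $m$ members. The error of a vector $w$ at threshold $t$ is

$$
\operatorname{Err}(w,t)=\tfrac12\mathbb P(x^\top w>t\mid\mathcal C_1)+\tfrac12\mathbb P(x^\top w\le t\mid\mathcal C_2).
$$

### 3.2 High-Dimensional Regime and Data Assumptions

The constants $K_0,K,q>0$ and $\eta\in(0,1/2]$ are fixed. All other parameters may vary with $d$.

**Assumption 3.1 (Growth).** We have $d\to\infty$, $n\ge d/K_0$, $\lambda\ge1/K_0$ and $1\le\sigma\le d^{1/2-\eta}$.

**Assumption 3.2 (Concentration).** In each class, $\operatorname{Cov}(z)\succeq I/K$. For every unit vector $u$, every 1-Lipschitz $\varphi$ and every $t>0$,

$$
\mathbb P(|u^\top z|\ge t)\le Ke^{-(t/K)^q},\qquad
\mathbb P(|\varphi(z)-\mathbb E\varphi(z)|\ge t)\le Ke^{-(t/(K\sigma))^q}.
$$

**Interpretation.** For $\sigma=1$, this is the concentration hypothesis of Tiomoko et al., with bounded means and nondegenerate covariances. Larger $\sigma$ weakens it. No condition is placed on $m$ or on $k/d$.

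## 4 THE FRONTIER OF MOMENT-BASED ANALYSIS

### 4.1 Key Quantities

Set

$$
T=d+\Lambda,\qquad \theta=\frac{\sigma}{\sqrt d},\qquad
\varepsilon=\frac{\sigma\sqrt d}{T},\qquad
F_r=\varepsilon^r\sqrt{\frac nd}.
$$

In particular, $F_1^2=n\sigma^2/(d+\lambda n/m)^2$.

Let $(D_1,D_2)\in[1,\infty)^2$ solve

$$
D_\ell=1+\operatorname{Tr}(C_\ell H^{-1}),\qquad
H=\Lambda I+\sum_\ell\frac{k_\ell C_\ell}{D_\ell}. \tag{1}
$$

This is the fixed point of Tiomoko et al. at sample size $k$, with $\bar Q=kH^{-1}$ and $\delta_\ell=D_\ell-1$. Define

$$
\bar w=H^{-1}\sum_\ell\frac{k_\ell\nu_\ell}{D_\ell},\qquad
\Gamma_{\ell\ell'}=\frac{k_{\ell'}}{D_{\ell'}^2}\operatorname{Tr}(C_\ell H^{-1}C_{\ell'}H^{-1}).
$$

Let $R_\ell(w)=1-2\nu_\ell^\top w+w^\top C_\ell w$ and $\bar R=(R_1(\bar w),R_2(\bar w))^\top$. The training noise has variance

$$
s_\ell^2=\frac1m\big[\Gamma(I-\Gamma)^{-1}\bar R\big]_\ell .
$$

Lemma A.3 shows that these quantities are well defined.

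### 4.2 Main Result: Beyond the Frontier

**Theorem 4.1 (Lower bound).** Fix an integer $r\ge1$, $\delta\in(0,1/2)$ and the constants of Assumption 3.1. There are laws $P^+$ and $P^-$, satisfying Assumption 3.2 with $q=2$ and a fixed $K$, with the following properties. Consider the two problems $P_1=P_2=P^\pm$ with $k_1=k_2$, along any sequence satisfying Assumption 3.1.

**(i) Identical moments.** In both problems and both classes, $x$ has the same moments up to order $2r$.

**(ii) Ensemble error.** The first coordinate $S$ of $z$ has a law independent of $d$, with $\mathbb P(S>0)\ge1-\delta$. For some $B\asymp F_r$,

$$
\mathbb E\operatorname{Err}(\hat w,0)=\mathbb E\,\Phi(\mp BS)+o(1).
$$

If $F_r\to0$, the error therefore tends to $1/2$. If $F_r\to\infty$, it is at most $\delta+o(1)$ under $P^+$ and at least $1-\delta-o(1)$ under $P^-$.

**(iii) Pooled convex learning fails.** Suppose $n\ge d^{1+\eta}$, which holds eventually if $F_r\to\infty$. With probability tending to one, the following holds simultaneously for all convex $\mathcal L_1,\mathcal L_2:\mathbb R\to\mathbb R$ and all $\lambda'>0$. The minimizer $w$ of the pooled objective

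$$
\sum_\ell\sum_{x_i\in\mathcal C_\ell}\mathcal L_\ell(x_i^\top w)+\lambda'|w|^2 \tag{2}
$$

satisfies $\inf_t\operatorname{Err}(w,t)\ge\frac12-\delta$.

The losses in (iii) may depend on the data, so they can absorb class weights and a fitted intercept. The statement covers the LSSVM, the SVM, logistic regression and the exponential loss.

### 4.3 Matching Upper Bound

**Theorem 4.2.** Under Assumptions 3.1 and 3.2, let $z_0\sim P_\ell$ be independent of the training data.

**(a) Closed form.**

$$
\sup_t\big|\mathbb P(z_0^\top\hat w\le t)-\mathbb P(z_0^\top\bar w+s_\ell g\le t)\big|\lesssim\sqrt\theta+F_1 .
$$

**(b) Higher moments.** Fix $r\ge1$. Let $\hat w'$ be trained on laws $P_1',P_2'$ that satisfy Assumption 3.2 and match the moments of $P_1,P_2$ up to order $2r$. Then

$$
\sup_t\big|\mathbb P(z_0^\top\hat w\le t)-\mathbb P(z_0^\top\hat w'\le t)\big|\lesssim\sqrt\theta+F_r .
$$

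The condition $F_r\to0$ is also necessary for the left side of (b) to vanish for all such laws (Appendix D).

The theorem concerns the effect of the training distribution. The projection $z_0^\top\bar w$ of the test point is kept as it is, because concentration alone does not make it Gaussian. When it is Gaussian, (a) gives a Gaussian error formula.

**Corollary 4.3 (Splitting is ridge below the frontier).** Suppose also that the classes have opposite means and a common covariance. There is $\lambda'\ge\lambda$ such that the single LSSVM $w_{\lambda'}$ trained on all $n$ samples satisfies

$$
\inf_t\mathbb E\operatorname{Err}(w_{\lambda'},t)\le\inf_t\mathbb E\operatorname{Err}(\hat w,t)+O(\sqrt\theta+F_1).
$$

The problems of Theorem 4.1 satisfy the hypotheses of this corollary. Taking $r=1$ shows that the gain from splitting can rise from $o(1)$ to nearly $1/2$ as $F_1$ goes from $0$ to $\infty$.

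## 5 DISCUSSION

### 5.1 Three Regimes

For $\sigma=1$ and $\lambda\asymp1$, the condition $F_r\to0$ reads as follows.

| Subset size | Two moments suffice when | $2r$ moments suffice when |
|---|---|---|
| $k\lesssim d$ | $n\ll d^2$ | $n\ll d^{r+1}$ |
| $k\asymp d$ | $m\ll d$ | $m\ll d^r$ |
| $k\gtrsim d$ | $m\ll\sqrt n$ | $n\ll k^{2r}/d^{r-1}$ |

The classical square-root rule thus survives in high dimension with no dimensional factor. Weaker concentration brings the frontier closer. At $\sigma=d^{1/2-\eta}$ and $k\asymp d$, any $m\gg d^{2\eta}$ already gives the separation from convex learning.

### 5.2 Mechanism

Within a member, a sample carries the weight $1/(1+z^\top G_{-}z)$, where $G_-$ is the resolvent computed without that sample. The two-moment theory replaces this weight by a constant in each class. Its relative fluctuation has size $\varepsilon$, but that fluctuation can correlate with $z$ in the same way in every member. It then survives averaging, while the training noise decreases like $\sqrt{d/n}$.

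In our example with $r=1$, most points lie slightly on the correct side of a hyperplane, and a small minority cancels their mean. The points on the wrong side are slightly longer on average. Splitting gives them less weight and thereby reveals the hyperplane.

### 5.3 Overlapping Subsets and Limitations

The conclusions of Theorem 4.1 for $F_r\to\infty$ also hold for overlapping subsets, provided each sample lies in $O(mk/n)$ of them (Appendix D). The upper bound is proved for disjoint subsets only.

The frontier is a worst-case statement. Our examples have no mean difference, and with a strong signal the same bias may hardly affect the error. The law $P^-$ shows that crossing the frontier can also be harmful. We do not treat vanishing $\lambda$ or singular covariances, and (iii) concerns linear classifiers with a ridge penalty.

## 6 CONCLUSION

One quantity, $F_r$, decides whether $2r$ moments describe the training of an LSSVM ensemble. For $r=1$, it extends the random matrix formulas from bounded ensembles to the region $n\sigma^2\ll(d+\lambda n/m)^2$. Beyond that region, averaging least-squares classifiers can solve problems that defeat every ridge-penalized convex loss on the same data. Finding the frontier for members trained with other losses remains open.

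# Supplementary Materials

Appendices A–C prove Theorem 4.2 and Corollary 4.3. Appendices D and E prove Theorem 4.1.

## A Leave-One-Out Estimates

Put $h=T/\Lambda$, $\alpha=\sqrt{kd}/T$ and $\beta=k/T$. Since $k\lesssim\Lambda$, we have $\alpha,\beta\lesssim1$. We also use

$$
\frac{\sqrt d}{T}\le\varepsilon\le\theta\le d^{-\eta},\qquad
n^{-1/2}\lesssim\theta,\qquad
\beta\varepsilon=\theta\alpha^2,\qquad
\frac{\alpha}{\sqrt m}=\beta\sqrt{\frac dn}.
$$

Write $X\prec b$, or $X=O_\prec(b)$, if $\|X\|_{L^p}\le c_pb$ for every finite $p$. Such bounds multiply by Hölder's inequality and are preserved by conditional expectation.

Suppose $f$ is a function of independent $z_1,\dots,z_k$, and $f_j$ does not depend on $z_j$. Burkholder's inequality for the Doob martingale gives

$$
f-f_j\prec b\ \text{ for all }j\quad\Longrightarrow\quad f-\mathbb Ef\prec\sqrt k\,b. \tag{3}
$$

**Lemma A.1.** Let $z$ satisfy Assumption 3.2, with second moment $C$. Let $u$ and $A$ be independent of $z$, with $|u|,\|A\|\prec b$. Then

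$$
|z|\prec\sqrt d,\qquad u^\top z\prec b,\qquad z^\top Az-\operatorname{Tr}(AC)\prec b\sigma\sqrt d.
$$

For any scalar function $X$ of $z$,

$$
|\mathbb E[Xz]|\lesssim(\mathbb EX^2)^{1/2},\qquad
\|\mathbb E[X^2zz^\top]\|\lesssim(\mathbb EX^4)^{1/2}.
$$

*Proof.* All claims except the quadratic one follow from the bounded moments of unit projections, using Minkowski's or the Cauchy–Schwarz inequality.

For the quadratic form, condition on $A$ and split its symmetric part, so that we may assume $0\preceq A\preceq I$. The function $\varphi=|A^{1/2}z|$ is 1-Lipschitz in $z$, and $\mathbb E\varphi\lesssim\sqrt d$. Hence

$$
\varphi^2-\mathbb E\varphi^2=(\varphi-\mathbb E\varphi)(\varphi+\mathbb E\varphi)-\operatorname{Var}\varphi\prec\sigma\sqrt d.\qquad\square
$$

Consider one member. Let $G_j,w_j$ be computed without $z_j$, with the same $\Lambda$. Let $\mathbb E_j$ integrate over $z_j$ alone. Define

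$$
L_j=1+z_j^\top G_jz_j,\qquad L_j^\circ=\mathbb E_jL_j,\qquad \kappa_j=1-z_j^\top w.
$$

The Sherman–Morrison formula gives

$$
G_j-G=\frac{G_jz_jz_j^\top G_j}{L_j},\qquad
\kappa_j=\frac{1-z_j^\top w_j}{L_j},\qquad
w-w_j=\kappa_jG_jz_j. \tag{4}
$$

**Lemma A.2.** Let the $z_j$ be independent, with possibly different laws satisfying Assumption 3.2. Deterministically, $|w|,|w_j|\lesssim1$ and $L_j^\circ\asymp h$. Moreover,

$$
L_j-L_j^\circ\prec\varepsilon h,\qquad L_j^{-1}\prec h^{-1},\qquad
\kappa_j\prec h^{-1},\qquad |w-w_j|\prec\sqrt d/T.
$$

If $u$ is bounded and independent of $z_j$, then $u^\top(w-w_j)\prec1/T$. If $A$ is deterministic with $\|A\|\lesssim1$, then

$$
\operatorname{Tr}(AG_j)-\mathbb E\operatorname{Tr}(AG)\prec\sqrt d/\Lambda. \tag{5}
$$

*Proof.* The vector $w$ minimizes $\sum_j(1-z_j^\top w)^2+\Lambda|w|^2$. Comparison with $0$ gives $\Lambda|w|^2\le k$, and likewise for $w_j$.

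Since $\|G_j\|\le1/\Lambda$, we have $L_j^\circ\lesssim h$. Lemma A.1 gives $L_j-L_j^\circ\prec\sigma\sqrt d/\Lambda=\varepsilon h$.

If $k>d/2$, then $h\lesssim1\le L_j^\circ$. Otherwise $G_j$ has the eigenvalue $1/\Lambda$ with multiplicity at least $d/2$, and again $L_j^\circ\gtrsim h$.

By Markov's inequality, $\mathbb P(L_j<L_j^\circ/2)\le c_pd^{-\eta p}$ for every $p$. On that event, $h/L_j\le h\lesssim d$. Thus $h/L_j\prec1$. The bounds on $\kappa_j$ and $w-w_j$ now follow from (4).

Finally, (4) gives $\operatorname{Tr}A(G_j-G)\prec d/(\Lambda T)$. Apply (3) and use $\sqrt k\,d/(\Lambda T)=\alpha\sqrt d/\Lambda$. $\square$

**Lemma A.3.** System (1) has a unique solution, and $D_\ell\asymp h$. The matrix $(I-\Gamma)^{-1}$ is bounded, and $s_\ell\asymp\alpha/\sqrt m$. For a sample $j$ of class $\ell$,

$$
\frac1{L_j}-\frac1{D_\ell}\prec\frac\varepsilon h,\qquad
\|\mathbb EG-H^{-1}\|\lesssim\frac\varepsilon\Lambda. \tag{6}
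$$

*Proof.* For $D\in[1,\infty)^2$, define $H(D)$ as in (1), and put $\Psi_\ell(D)=1+\operatorname{Tr}(C_\ell H(D)^{-1})$. For a fixed $K'$, we have $\Lambda I\preceq H(D)\preceq K'\Lambda I$. Hence $\Psi_\ell(D)\asymp h$.

In logarithmic coordinates, the Jacobian of $\Psi$ is nonnegative, with row sums

$$
\frac{\operatorname{Tr}\big(C_\ell H^{-1}(H-\Lambda I)H^{-1}\big)}{1+\operatorname{Tr}(C_\ell H^{-1})}\le1-\frac1{K'}.
$$

So $\Psi$ is a contraction for the supremum norm in these coordinates. This gives existence and uniqueness.

At the fixed point, the same inequality reads $\Gamma D\le(1-1/K')D$ entrywise. Since $D_1\asymp D_2$, the nonnegative series $(I-\Gamma)^{-1}=\sum_{i\ge0}\Gamma^i$ is bounded. Also, $\Gamma_{\ell\ell'}\asymp k_{\ell'}d/T^2$ and $|\bar w|\lesssim1$. The covariance lower bound gives

$$
R_\ell(\bar w)=(1-\nu_\ell^\top\bar w)^2+\bar w^\top\operatorname{Cov}(z)\bar w\asymp1.
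$$

Therefore $ms_\ell^2\asymp\alpha^2$.

To prove (6), put $\tilde D_\ell=1+\mathbb E\operatorname{Tr}(C_\ell G)$. The argument for $L_j^\circ$ shows that $\tilde D_\ell\asymp h$. Lemma A.2 gives $L_j^{-1}-\tilde D_\ell^{-1}\prec\varepsilon/h$. Testing (4) against unit vectors gives $\|\mathbb EG_j-\mathbb EG\|\lesssim1/(\Lambda T)$.

Now take expectations in

$$
I=\Lambda G+\sum_j\frac{z_jz_j^\top G_j}{L_j},
$$

again testing against unit vectors. We obtain

$$
\|I-H(\tilde D)\,\mathbb EG\|\lesssim \frac{k\varepsilon}T+\frac k{T^2}\lesssim\varepsilon.
$$

Thus $\|\mathbb EG-H(\tilde D)^{-1}\|\lesssim\varepsilon/\Lambda$, and $|\log\tilde D_\ell-\log\Psi_\ell(\tilde D)|\lesssim\varepsilon$. By contraction, $|\log\tilde D_\ell-\log D_\ell|\lesssim\varepsilon$. Both claims in (6) follow. $\square$

## B Mean of the Weight Vector

**Lemma B.1.** Let $\phi_j=\kappa_jz_j-\mathbb E_j[\kappa_jz_j]$. Then

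$$
w=\bar w+H^{-1}\sum_j\phi_j+\rho,\qquad |\rho|\prec\beta\varepsilon. \tag{7}
$$

In particular, $|\mathbb Ew-\bar w|\lesssim\beta\varepsilon$.

*Proof.* For $j$ in class $\ell$, equations (4) and (6) and Lemma A.1 give, in Euclidean norm,

$$
\mathbb E_j[\kappa_jz_j]=\frac{\nu_\ell-C_\ell w_j}{D_\ell}+O_\prec(\varepsilon/h).
$$

Since $|w-w_j|\prec\varepsilon$, we may replace $w_j$ by $w$ on the right. Substituting into the normal equations $\Lambda w=\sum_j\kappa_jz_j$ gives

$$
Hw=\sum_\ell\frac{k_\ell\nu_\ell}{D_\ell}+\sum_j\phi_j+O_\prec(k\varepsilon/h).
$$

Multiply by $H^{-1}$, whose norm is at most $1/\Lambda$. $\square$

**Lemma B.2.** In the setting of Theorem 4.2(b), $|\mathbb Ew-\mathbb Ew'|\lesssim\beta\varepsilon^r$.

*Proof.* Replace the $k$ samples one at a time. Lemma A.2 applies to every intermediate sample. At step $j$, condition on the other samples and put

$$
\zeta(z)=\frac{1+z^\top G_jz}{L_j^\circ}-1.
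$$

This quadratic polynomial is the same under both laws, because their second moments agree. Under either law, $\zeta\prec\varepsilon$ and $(1+\zeta)^{-1}\prec1$. For a fixed unit vector $u$ and a fixed integer $p\ge1$, expanding (4) gives

$$
u^\top(w-w_j)=\frac{(u^\top G_jz)(1-z^\top w_j)}{L_j^\circ}\sum_{i=0}^{p-1}(-\zeta)^i+O_\prec(\varepsilon^p/T). \tag{8}
$$

For $p=r$, the main term is a polynomial in $z$ of degree at most $2r$. Its expectation is therefore unchanged by the replacement. Sum the remainders over $j$ and take the supremum over $u$. $\square$

## C Distribution of the Decision Score

The next lemma converts the preceding bounds on means into bounds on errors.

**Lemma C.1.** Let $z_0$ be independent of the training data, satisfy Assumption 3.2 and have second moment $C_\ell$. Then

$$
\sup_t\big|\mathbb P(z_0^\top\hat w\le t)-\mathbb P(z_0^\top\mathbb Ew+s_\ell g\le t)\big|\lesssim\sqrt\theta.
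$$

*Proof.* Put $W=\sqrt m\,z_0^\top(\hat w-\mathbb Ew)/\alpha$. The Efron–Stein inequality and Lemma A.2 give $\mathbb E|w-\mathbb Ew|^2\lesssim\alpha^2$. Hence $\mathbb EW^2\lesssim1$.

Let $f$, possibly depending on $z_0$, satisfy $|f(t)|\lesssim1+|t|$, with $f'$ bounded and Lipschitz uniformly in $z_0$.

**Step 1: Isolate one sample.** For each of the $n$ samples, using the quantities of its own member, set

$$
\xi_j=\frac{z_0^\top H^{-1}\phi_j}{\alpha\sqrt m},\qquad
\Delta_j=\frac{\kappa_jz_j^\top G_jz_0}{\alpha\sqrt m}.
$$

Both are $O_\prec(n^{-1/2})$. After centering, the remainders in (7) are independent across members. Consequently,

$$
\Big\|W-\sum_j\xi_j\Big\|_{L^2}\lesssim\frac{\beta\varepsilon}\alpha\lesssim\theta.
$$

The variable $W-\Delta_j$ does not depend on $z_j$, and $\mathbb E_j\xi_j=0$. Taylor expansion therefore gives

$$
\mathbb E[Wf(W)]=\sum_{j=1}^n\mathbb E\big[\mathbb E_j(\xi_j\Delta_j)\,f'(W-\Delta_j)\big]+O(\theta). \tag{9}
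$$

**Step 2: Compute its contribution.** Let $j$ belong to class $\ell'$, and let $M$ be the covariance of $\kappa_jz_j$ under $\mathbb E_j$. Lemma A.1 gives $\|M\|\prec h^{-2}$ and $|\mathbb E_j[\kappa_jz_j]|\prec h^{-1}$.

Put $A=G_jC_\ell H^{-1}$, so that $\|A\|\lesssim\Lambda^{-2}$. Applying Lemma A.1 first to $z_0$ and then to $z_j$, we get

$$
\begin{aligned}
m\alpha^2\,\mathbb E_j(\xi_j\Delta_j)
&=z_0^\top H^{-1}MG_jz_0\\
&=\operatorname{Tr}(AM)+O_\prec(\theta d/T^2)\\
&=\mathbb E_j[\kappa_j^2\,z_j^\top Az_j]+O_\prec(\theta d/T^2)\\
&=\operatorname{Tr}(AC_{\ell'})\,\mathbb E_j\kappa_j^2+O_\prec(\theta d/T^2).
\end{aligned}
$$

By (5) and (6),

$$
\operatorname{Tr}(AC_{\ell'})=\operatorname{Tr}(C_\ell H^{-1}C_{\ell'}H^{-1})+O_\prec(\theta d/\Lambda^2),\qquad
\mathbb E_j\kappa_j^2=\frac{R_{\ell'}(w_j)+O_\prec(\varepsilon)}{D_{\ell'}^2}.
$$

Lemma A.2 gives $R_{\ell'}(w)-R_{\ell'}(w_j)\prec1/T+d/T^2\lesssim1/T$. Put $\tilde R_{\ell'}=\mathbb ER_{\ell'}(w)$. By (3),

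$$
R_{\ell'}(w_j)-\tilde R_{\ell'}\prec\sqrt k/T\lesssim\theta.
$$

Thus $\mathbb E_j(\xi_j\Delta_j)$ equals a deterministic quantity of size $O(1/n)$, up to $O_\prec(\theta/n)$. These deterministic quantities sum to $(\Gamma\tilde R)_\ell/\alpha^2$. Replacing $f'(W-\Delta_j)$ by $f'(W)$ in (9) costs $O(n^{-1/2})$, so

$$
\mathbb E[Wf(W)]=\frac{(\Gamma\tilde R)_\ell}{\alpha^2}\,\mathbb Ef'(W)+O(\theta). \tag{10}
$$

**Step 3: Identify the variance.** Take $f(t)=t$ in (10), for each class. This gives

$$
\operatorname{Tr}(C_\ell\operatorname{Cov}w)=(\Gamma\tilde R)_\ell+O(\theta\alpha^2).
$$

We also have $\tilde R_\ell=R_\ell(\mathbb Ew)+\operatorname{Tr}(C_\ell\operatorname{Cov}w)$. Lemma B.1 then yields $\tilde R=\bar R+\Gamma\tilde R+O(\theta)$. By Lemma A.3, the coefficient in (10) is $v+O(\theta)$, where $v=ms_\ell^2/\alpha^2\asymp1$.

**Step 4: Apply Stein's lemma.** For a 1-Lipschitz $\varphi$, the equation

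$$
vf'(t)-tf(t)=\varphi(t)-\mathbb E\varphi(\sqrt v g)
$$

has a solution with $f$ and $f'$ bounded and $f'$ Lipschitz, uniformly for $v\asymp1$ (Chen et al., 2011, Lemma 2.4).

Use this solution in (10), with $\varphi$ shifted by $Y=\sqrt m\,z_0^\top\mathbb Ew/\alpha$. The Wasserstein distance between $Y+W$ and $Y+\sqrt vg$ is then $O(\theta)$. The second variable has a bounded density, so the Kolmogorov distance is $O(\sqrt\theta)$. $\square$

**Proof of Theorem 4.2.** Since $\Phi$ is Lipschitz, replacing a fixed vector $u$ by $u'$ changes the distribution function of $z_0^\top u+s_\ell g$ by $O(|u-u'|/s_\ell)$. Recall that $s_\ell\asymp\beta\sqrt{d/n}$. Part (a) follows from Lemmas B.1 and C.1. Part (b) follows from Lemmas B.2 and C.1, because both models have the same $s_\ell$. $\square$

**Proof of Corollary 4.3.** Here $\nu_1=\nu_2=\nu$ and $C_1=C_2=C$, so $D_1=D_2=D$. Put $\tau=\lambda D$ and $d_i=\operatorname{Tr}\big(C^i(C+\tau I)^{-i}\big)$ for $i=1,2$. The definitions reduce to

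$$
\lambda=\tau\Big(1-\frac{d_1}k\Big),\qquad
\bar w=(C+\tau I)^{-1}\nu,\qquad
s_1^2=s_2^2=\frac{R_1(\bar w)\,d_2}{n-md_2}.
$$

Choose $\lambda'=\tau(1-d_1/n)\ge\lambda$. Then $D'=\tau/\lambda'$ solves the fixed point for the pooled sample. The pooled LSSVM has the same $\bar w$, and its noise variance is $R_1(\bar w)d_2/(n-d_2)\le s_1^2$. Its value of $F_1$ is no larger than the ensemble's.

Apply Theorem 4.2(a) to both classifiers. Up to $O(\sqrt\theta+F_1)$ in Kolmogorov distance, the ensemble score is the pooled score plus independent Gaussian noise with the same law in both classes. Such noise amounts to a random threshold, which cannot beat the best fixed threshold. $\square$

## D Construction of the Example

### D.1 Distribution

Let $S_0\sim\mathcal N(0,1)$ and $V_0\sim\operatorname{Unif}[0,1]$ be independent. Set

$$
\mathcal I=\{(i,j): i\text{ odd},\ 1\le i\le2r+1,\ 0\le j\le r\}.
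$$

The monomials $s^iv^j$ with $(i,j)\in\mathcal I$ are linearly independent on $[-1,1]\times[0,1]$. Inverting their Gram matrix on that rectangle gives bounded functions $\chi_{ij}$, odd in $s$ and zero outside the rectangle, such that

$$
\mathbb E\big[S_0^{i'}V_0^{j'}\chi_{ij}(S_0,V_0)\big]=\mathbf 1\{(i,j)=(i',j')\},\qquad (i',j')\in\mathcal I.
$$

For $a\in(0,1)$ define

$$
\chi^\pm=\frac1\delta\Big[\pm(-1)^ra\,\chi_{1r}-(1-\delta)\sum_{i\text{ odd},\ i\le2r+1}a^i\chi_{i0}\Big].
$$

Take $a$ small enough that $|\chi^\pm|\le1/2$. Appendix E imposes one further upper bound on $a$, also independent of $d$.

With probability $1-\delta$, let $(S,V)=(a,0)$. Otherwise, draw $(S,V)$ with density $1+\chi^\pm$ relative to the law of $(S_0,V_0)$. This is a probability density because $\chi^\pm$ is odd in $s$. By construction,

$$
\mathbb E[SV^r]=\pm(-1)^ra,\qquad
\mathbb E[S^iV^j]=0\quad\text{for all other }(i,j)\in\mathcal I. \tag{11}
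$$

Let $U\sim\mathcal N(0,I_{d-1})$ be independent of $(S,V)$. We define $P^\pm$ as the law of

$$
z=\big(S,\ \sqrt{1+\theta V}\;U\big).
$$

Let $P^0$ be the law obtained by multiplying $S$ by an independent fair sign. It is the symmetrization of both $P^+$ and $P^-$.

**Concentration.** All three laws are centered, have covariance at least $\delta I$, and have uniformly sub-Gaussian projections. For a 1-Lipschitz $\varphi$,

$$
|\varphi(z)-\varphi(0,U)|\le|S|+\sigma|U|/\sqrt d.
$$

The right side is sub-Gaussian at scale $O(\sigma)$. Together with Gaussian concentration for $\varphi(0,U)$, this gives Assumption 3.2 with $q=2$.

**Moments.** Consider a monomial in $z$ of odd degree at most $2r+1$. Its expectation vanishes unless its degree in $U$ is even, say $2j$. In that case its degree $i$ in $S$ is odd, and its expectation contains the factor $\mathbb E[S^i(1+\theta V)^j]$. By (11), this factor vanishes unless $(i,j)=(1,r)$.

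Hence every odd polynomial $p$ of degree at most $2r+1$ satisfies

$$
\mathbb E_{P^\pm}\,p(z)=\pm(-\theta)^ra\;\mathbb E\,p^\sharp(U), \tag{12}
$$

where $p^\sharp(u)$ is the coefficient of $s^1$ in the homogeneous part of $p(s,u)$ of degree $2r+1$. In particular, odd moments of lower degree vanish. Even moments agree with those of $P^0$. This proves Theorem 4.1(i).

### D.2 Ensemble Error

Rotational invariance in $U$ gives $\mathbb Ew=be_1$ for a scalar $b$. Under $P^0$ the mean is zero, because $w$ is an odd function of the data. Lemma B.2 therefore gives $|b|\lesssim\beta\varepsilon^r$.

For the reverse bound, replace $P^0$ by $P^\pm$ one sample at a time. Use (8) with $p=r+1$ and $u=e_1$. The even part of the main term has the same expectation under both laws. Its odd part has expectation zero under $P^0$, and has degree at most $2r+1$, with homogeneous part of that degree equal to

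$$
\frac{(-1)^r(e_1^\top G_jz)(z^\top G_jz)^r}{(L_j^\circ)^{r+1}}.
$$

Write $G_j=\begin{pmatrix}\gamma&c^\top\\c&A\end{pmatrix}$, where $\gamma$ is a scalar. By (12), the main term of step $j$ changes the conditional mean by

$$
\pm\frac{a\theta^r}{(L_j^\circ)^{r+1}}\,
\mathbb E_U\Big[\gamma(U^\top AU)^r+2r(c^\top U)^2(U^\top AU)^{r-1}\Big].
$$

Both terms in the bracket are nonnegative. By Jensen's inequality, their expectation is at least $\gamma(\operatorname{Tr}A)^r$.

Every positive definite matrix $Q$ satisfies $Q_{ii}\ge1/(Q^{-1})_{ii}$. Hence

$$
\gamma\ge\frac1{(G_j^{-1})_{11}},\qquad
\operatorname{Tr}A\ge\frac{(d-1)^2}{\operatorname{Tr}G_j^{-1}}.
$$

The two denominators have expectations $O(\Lambda)$ and $O(d\Lambda)$. The function $(x,y)\mapsto x^{-1}y^{-r}$ is convex on the positive quadrant, so

$$
\mathbb E[\gamma(\operatorname{Tr}A)^r]\gtrsim d^r/\Lambda^{r+1}.
$$

Since $L_j^\circ\asymp h$, each step contributes at least $(c_1\varepsilon^r-c_2\varepsilon^{r+1})/T$ to $\pm b$, for fixed $c_1,c_2>0$. Summing over the $k$ steps and using $\varepsilon\to0$ gives

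$$
\pm b\asymp\beta\varepsilon^r.
$$

Here $s_1=s_2\asymp\beta\sqrt{d/n}$. Lemma C.1 now proves Theorem 4.1(ii), with $B=|b|/s_1\asymp F_r$. $\square$

**Necessity of $F_r\to0$.** Take the test point from $P^+$. Training on $P^+$ and on $P^0$ gives normalized scores approximated by $BS+g$ and $g$, respectively. Their Kolmogorov distance is continuous in $B$. It is positive for $B>0$, since the variances differ, and it stays bounded away from zero as $B\to\infty$. It therefore tends to zero only if $F_r\to0$.

**Overlapping subsets.** Suppose each sample lies in $O(mk/n)$ of $m$ fixed subsets of size $k$. The mean of $\hat w$ is still $be_1$. The Efron–Stein inequality and Lemma A.2 give

$$
\mathbb E|\hat w-be_1|^2\lesssim n\Big(\frac kn\Big)^2\frac d{T^2}=\beta^2\frac dn.
$$

If $F_r\to\infty$, then $\hat w/|\hat w|\to\pm e_1$ in probability. The same limiting error bounds follow.

## E Failure of Pooled Convex Learning

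We prove Theorem 4.1(iii). Write $w=(w_1,w_\perp)$, where $w_1$ now denotes the first coordinate. We show that any vector close to the axis $e_1$ can be replaced by a shorter vector without increasing any convex empirical loss. Constants in this appendix depend only on $\delta$ and $\eta$, and in particular not on $a$.

Let $N=n/2$. For $v\in\mathbb R^N$, let $M_j(v)$ be the sum of the $j$ largest entries of $v$ after subtracting its mean. The function $M_j$ is sublinear. The sequence $j\mapsto M_j(v)$ is concave and vanishes at $0$ and $N$. Also, $M_{N-j}(v)=M_j(-v)$.

We use the majorization inequality (Hardy et al., 1952, Theorem 108). If $v$ and $v'$ have equal means and $M_j(v')\le M_j(v)$ for all $j$, then $\sum_i\mathcal L(v_i')\le\sum_i\mathcal L(v_i)$ for every convex $\mathcal L:\mathbb R\to\mathbb R$.

Let $Z\in\mathbb R^{d\times N}$ contain the signed samples of either class. Let $\bar z_1,\bar z_2$ be the two signed class averages, and let $\Pi$ be the orthogonal projection onto their span. Put

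$$
\psi(j)=j\sqrt{\log\frac{eN}{\max(j,d)}}.
$$

**Lemma E.1.** With probability tending to one, the following hold for both classes.

1. $M_j(\pm Z^\top e_1)\gtrsim\psi(j)$ for $d\le j\le N/2$.
2. $M_j(Z^\top u)\lesssim|u|\psi(j)$ for $d\le j\le N/2$ and all $u$.
3. $M_j(Z^\top u)\lesssim|u|\psi(j)$ for $1\le j<d$ and all $u$ in the range of $\Pi$.
4. $|\Pi e_1|=o(1)$.

*Proof.* **(1)** For $t\ge0$, we have $\mathbb P(\pm S\ge t)\ge\frac\delta2\Phi(-t)$. Let $j_0=\lfloor\delta\Phi(-1)N/4\rfloor$. For $d\le j\le j_0$, choose $t_j\ge1$ such that $\frac\delta2\Phi(-t_j)=2j/N$. Then $t_j\gtrsim\sqrt{\log(eN/j)}$.

By Chernoff's bound, at least $j$ samples satisfy $\pm S_i\ge t_j$, except with probability $e^{-j/4}$. These failure probabilities sum to $o(1)$ over $j\ge d$. The sample mean of $S$ tends to zero in probability, which proves the claim for $j\le j_0$. For $j_0<j\le N/2$, concavity gives $M_j\ge M_{j_0}/2\gtrsim N\gtrsim\psi(j)$.

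**(2)** For a fixed set $J$ of $j$ samples, the sub-Gaussian projection bound and a net of the sphere give

$$
\Big|\sum_{i\in J}z_i\Big|\lesssim\sqrt j\,(\sqrt d+t)
$$

with probability at least $1-e^{-t^2}$. Take $t^2=2j\log(eN/j)$. A union bound over the at most $(eN/j)^j$ sets, and over $d\le j\le N$, bounds all these sums by $O(\psi(j))$. The case $j=N$ bounds the sample mean by $O(1)$, so centering costs only $O(j)$.

**(4)** Given all pairs $(S_i,V_i)$, the last $d-1$ coordinates of $\bar z_1$ and $\bar z_2$ are independent centered Gaussians with variances $(1+O(\theta))/N$. Their first coordinates are $O_{\mathbb P}(N^{-1/2})$. The vectors $\sqrt{N/d}\,\bar z_\ell$ are therefore asymptotically orthonormal and asymptotically orthogonal to $e_1$.

**(3)** With probability tending to one, $\max_i|z_i|^2\lesssim d+\log N$. Remove from $\bar z_\ell$ its term $z_i/N$, if present. The remaining vector is independent of $z_i$, and its norm is $O(\sqrt{d/N})$ on the events above. The projection bound and a union bound give

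$$
\max_{i,\ell}|z_i^\top\bar z_\ell|\lesssim\frac{d+\log N}N+\sqrt{\frac{d\log N}N}.
$$

By the asymptotic orthonormality in (4), every $u$ in the range of $\Pi$ satisfies $\max_i|z_i^\top u|\lesssim|u|\sqrt{\log N}$. Finally, $n\ge d^{1+\eta}$ implies $\log N\lesssim\log(eN/d)$. $\square$

**Proof of Theorem 4.1(iii).** Work on the event of Lemma E.1, which does not depend on the losses or on $\lambda'$. Suppose $|w_1|>C_*|w_\perp|$, where $C_*$ is a large constant.

By sublinearity and parts 1 and 2,

$$
M_j(\pm Z^\top w)\gtrsim|w_1|\psi(j),\qquad d\le j\le N/2.
$$

Concavity gives $M_j\ge(j/d)M_d$ for $j<d$, so this bound holds for all $1\le j\le N/2$.

Set $w'=\Pi w$. Part 4 gives $|w'|\le(C_*^{-1}+o(1))|w_1|$. For $C_*$ and $d$ large enough, $|w'|<|w|$, and parts 2 and 3 yield

$$
M_j(\pm Z^\top w')\le M_j(\pm Z^\top w),\qquad 1\le j\le N/2.
$$

The identity $M_{N-j}(v)=M_j(-v)$ extends this to all $j$. The vectors $Z^\top w'$ and $Z^\top w$ have equal means, because $\Pi\bar z_\ell=\bar z_\ell$.

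Within each class, the loss in (2) is a convex function of $z_i^\top w$. By majorization, passing from $w$ to $w'$ does not increase the loss of either class, and it strictly decreases the penalty. Hence every minimizer of (2) satisfies

$$
|w_1|\le C_*|w_\perp|.
$$

If $w=0$, its error is $1/2$. Otherwise, with probability $1-\delta$ the test point has $(S,V)=(a,0)$. On this event, the two class scores have laws $\mathcal N(\pm aw_1,|w_\perp|^2)$, and every threshold has error at least $\Phi(-aC_*)$. Thus

$$
\inf_t\operatorname{Err}(w,t)\ge(1-\delta)\Big(\frac12-aC_*\Big).
$$

The constant $C_*$ does not depend on $a$. Choosing $a\le\delta/(2C_*)$ makes the right side at least $\frac12-\delta$. $\square$
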